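# COMPETING WITH THE CLOSEST ADDITIVE APPROXIMATION TO A SMOOTH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $X$ range over $[0,1]^J$, $J\ge2$, with an unknown density $g$ that is bounded away from zero and infinity. Let $Y$ have bounded conditional variance, let $f$ be its regression function on $X$, and let $f^*$ be the closest additive approximation to $f$. Stone (1985) showed that $f^*$ can be estimated at the one-dimensional rate when its components are smooth. Here smoothness is required instead of $f$ (Hölder order $p>1/2$) and of $g$ (Hölder order $s>0$). An estimate is judged by its regret, the amount by which its mean squared error exceeds that of $f^*$. The minimax regret is determined to within a power of $\log n$ for all such $p$, $s$ and $J$. Its exponent takes four forms, and it has the one-dimensional value $2p/(2p+1)$ if and only if $s$ reaches an explicit threshold $s^*<p$. Additive estimates need $s\ge p$, and for every $s<p$ they lose a power of $n$. When $p=J=2$, the threshold is $1/37$.

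*AMS subject classifications.* Primary 62G08; secondary 62C20.
*Key words and phrases.* Additivity, minimax regret, design density, rate of convergence.

## 1. Introduction.

Let $X=(X_1,\dots,X_J)$ have density $g$ on the unit cube and set $f(x)=E(Y\mid X=x)$. Write $\|\cdot\|_g$ for the norm of $L^2(g)$. Let $f^*$ be the function of the form $f_1(x_1)+\dots+f_J(x_J)$ that is nearest to $f$ in this norm.

Stone (1985) proved that if the components of $f^*$ have smoothness $p>1/2$, then a sample of size $n$ yields an estimate of $f^*$ with squared error of order $n^{-2p/(2p+1)}$, whatever $J$ may be. His density and variance conditions are only bounds, and $f$ need not be additive. He offered the theorem as a case of his dimensionality reduction principle. But in the principle $p$ measures the smoothness of $f$, while in the theorem it measures that of $f^*$. For nonadditive $f$ these are different hypotheses, since $f^*$ depends on $g$ and can inherit its roughness. We ask how much of the theorem survives when the hypothesis is moved to $f$.

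There are two reasons for wanting $f^*$: it is easy to interpret, and it may be accurate enough. The first calls for an additive estimate. The second calls only for an estimate $\hat f$ with small *regret*

$$\operatorname{Reg}(\hat f)=E\|\hat f-f\|_g^2-\|f^*-f\|_g^2 .$$

For additive $\hat f$ this equals $E\|\hat f-f^*\|_g^2$, the expected value of Stone's loss.

Suppose that $f$ has smoothness $p>1/2$ and $g$ has smoothness $s$, and keep the bounds on the density and variance. We find that the two aims lead to different rates whenever $s<p$. Take $J=p=2$. The best regret of an additive estimate is of order $n^{-4/5}$ only when $s\ge2$, and at $s=1/37$ it is of order $n^{-2/39}$. A nonadditive estimate attains $n^{-4/5}$, apart from a logarithmic factor, already at $s=1/37$. No estimate does so for smaller $s$. Thus the price of interpretability can be a large power of $n$, even when the standard of comparison is itself additive.

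Earlier work is discussed in Section 2 and the results are stated in Section 3. The lower bounds are proved in Section 4, and the upper bounds in Sections 5 and 6.

## 2. Additive and nonadditive estimates.

The extensions of Stone's theorem in Stone (1986, 1994) and Huang (1998) continue to impose smoothness on the best approximation. Mammen, Linton and Nielsen (1999) treat backfitting as a projection, under regularity conditions on the design densities. Wahl (2014) shows that such regularity can make up for rough nuisance components of an additive $f$.

The closest minimax result known to us is that of Ferrere, Gamboa and Loubes (2026). They take $f$ to be additive and impose smoothness on the product of each component with its marginal density. The rate is then governed by the lesser of that smoothness and the smoothness of the marginals. Theorem 1 below has the same form. Its proof is routine, and it is included for comparison with Theorem 2, which is the main result. We know of no earlier determination of the minimax regret in the present setting.

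Estimates that leave the comparison class are known to help when that class is not convex (Juditsky, Rigollet and Tsybakov, 2008). Rakhlin, Sridharan and Tsybakov (2017) relate minimax regret to the entropy of the class. Here the class is linear, and it is too large to be estimated without assumptions on $f$ and $g$. Studer, Seifert and Gasser (2005) shrink a multivariate fit toward additivity, as does the simplest of our estimates.

The smoothness of the design density also affects the estimation of functionals; see Robins, Li, Tchetgen and van der Vaart (2008) and Aronow and Lopatto (2026). We borrow the removal of bias by products of independent empirical operators from the first of these papers and from Kong and Valiant (2018). The lower bounds use the information-percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). The spectral step follows work on unbalanced matrices by Florescu and Perkins (2016) and Cai, Li, Chi, Poor and Chen (2021).

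The mechanism can be described informally. A fine oscillation of $f^*$ that is not present in $f$ arises when an interaction in $f$ is aligned with an oscillation of $g$. It may be impossible to estimate that oscillation of $f^*$. But the interaction that causes it is larger, and fitting a small part of the interaction can make up the loss. When $g$ is rough enough, the design points show which interactions matter. The limit to this use of the design is a detection threshold for a spiked matrix.

## 3. Rates of convergence of the regret.

Fix $J\ge2$, $p>1/2$, $s>0$, $0<b<1<B$ and $L>1$, and set $C=[0,1]^J$. For $k<q\le k+1$, with $k$ an integer, let $\mathscr H^q$ consist of the functions on $C$ whose partial derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are Hölder with exponent $q-k$ and constant $L$.

**CONDITION 1.** $X$ has a density $g$ on $C$ with $b\le g\le B$.

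**CONDITION 2.** $f\in\mathscr H^p$ and $\operatorname{Var}(Y\mid X)\le L$.

**CONDITION 3.** $g\in\mathscr H^s$.

Let $\mathcal R_n$ be the infimum, over estimates based on a random sample of size $n$, of the supremum of the regret over all distributions satisfying Conditions 1–3. Let $\mathcal R_n^{\rm add}$ be the same quantity with the infimum restricted to additive estimates. Estimates may depend on the constants fixed above.

Write $x\lesssim y$ if, for large $n$, $x$ is at most $y$ times a number depending only on those constants. Write $x\sim y$ if also $y\lesssim x$.

**THEOREM 1.** *Under Conditions 1–3, $\mathcal R_n^{\rm add}\sim n^{-2q/(2q+1)}$, where $q=\min(p,s)$.*

Set $\Delta_1=2p(4s+1)+(2s+1)J$ and $\Delta_2=2p(4s+1)+(6s+1)J$, and define

$$e_0=\frac{2p}{2p+1},\quad e_1=1-\frac{J}{\Delta_1},\quad e_2=1-\frac{(4s+1)J-16ps}{\Delta_2},\quad e_3=1-\frac{J+1-2p}{(2s+2)J}.$$

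Finally, set

$$e=\begin{cases}\min(e_0,e_1)&\text{if } sJ\ge p(4s+1),\\ \min(e_0,e_2,e_3)&\text{if } sJ<p(4s+1).\end{cases}$$

**THEOREM 2.** *Under Conditions 1–3, there is a constant $K$ such that*

$$n^{-e}\lesssim\mathcal R_n\lesssim n^{-e}(\log n)^K .$$

*If $sJ\ge p(4s+1)$ or $s\ge p$, then $K$ can be taken to be zero.*

**COROLLARY 1.** *Set*

$$s^*=\begin{cases}\dfrac{p(J-1)}{J+4p}&\text{if } J\ge4p+2,\\[3mm] \max\left\{\dfrac{p(J-1)}{J+4p(4p+3-J)},\ \dfrac{(2p-1)(J-2p-1)}{2J}\right\}&\text{if } J<4p+2.\end{cases}$$

*Then $s^*<p$, and $e=e_0$ if and only if $s\ge s^*$. If $s<p$, then $e>2s/(2s+1)$, so every additive estimate loses a power of $n$. Moreover, $e>2p/(2p+J)$, and $e\to2p/(2p+J)$ as $s\to0$.*

**PROOF.** Direct calculation gives

$$Je_i-4p=2(J+4p)\{sJ-p(4s+1)\}/\Delta_i\qquad\text{for } i=1,2. \tag{1}$$

The inequalities $e_1\ge e_0$, $e_2\ge e_0$ and $e_3\ge e_0$ say that $s$ is at least the first, second and third of the displayed fractions, respectively. (The second is used only for $J<4p+2$.)

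If $J\ge4p+2$, then $e_0\ge4p/J$, and (1) shows that $e=e_0$ exactly when $e_1\ge e_0$. Suppose that $J<4p+2$. In the second case of the definition of $e$ there is nothing more to prove. In the first case $e_1$ and $e_2$ exceed $e_0$ by (1), and $s>p/2$, which exceeds the third fraction. The remaining assertions follow by cross-multiplying the formulas for $1-e_i$, using $sJ<p(4s+1)$ to obtain $e_2>2s/(2s+1)$. ∎

Some values of $s^*$ are as follows.

| $J$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| $p=1$ | 1/22 | 2/19 | 3/16 | 4/13 | 1/2 | 9/14 |
| $p=2$ | 1/37 | 4/67 | 1/10 | 8/53 | 1/4 | 1 |

Letting $s\to0$ shows that, under Conditions 1 and 2 alone, no exponent better than the $J$-dimensional one is attainable. We do not know whether the logarithmic factor in Theorem 2 is ever needed, and we do not consider adaptation to $p$ and $s$.

## 4. Proofs of the lower bounds.

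From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $C$. Let $\mathscr A$ be the space of square integrable additive functions. The projection of $u$ onto $\mathscr A$ is denoted by $\Pi u$ for Lebesgue measure and by $u^*$ for the density $g$.

If $g=1$ and $f$ depends only on $x_1$, the regret is the ordinary risk. Hence $\mathcal R_n^{\rm add}\ge\mathcal R_n\gtrsim n^{-e_0}$ by the one-dimensional lower bound of Stone (1982).

Given a prior and an experiment, set $\mathcal I(Z)=E[E(Z\mid\text{data})^2]$. A *sign* is a variable with values $\pm1$. The next result is a form of the comparison underlying Theorem 3.6 of Abbe and Boix-Adserà (2020). We need it for a general prior.

**LEMMA 1.** *Let a bounded variable $Z$ and signs $\xi_1,\dots,\xi_l$ be functions of a random parameter, and let $t_h^2\le\pi_h<1$. In one experiment, conditionally independent signs $S_h$ with means $t_h\xi_h$ are observed. In another, each $\xi_h$ is independently revealed with probability $\pi_h$. Then $\mathcal I(Z)$ is at least as large in the second experiment as in the first.*

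**PROOF.** Change one observation at a time, conditioning on all the others. Let $u$ be the conditional mean of $\xi_h$, and let $c$ be its conditional covariance with $Z$. We can assume that $|u|<1$. Regression on a sign is linear. So observing $\xi_h$ raises $\mathcal I(Z)$ by $c^2/(1-u^2)$, while observing $S_h$ raises it by $t_h^2c^2/(1-t_h^2u^2)$. The latter is at most $\pi_h$ times the former. ∎

Let $m$ and $k$ be positive integers and set $D=m^J$ and $M=mk$. Divide $C$ into $D$ equal cubes, indexed by $\nu$. On the first axis, divide the middle half of each of the $m$ intervals into $k$ equal *rows*, indexed by $i$. Each cube meets $k$ rows and each row meets $D/m$ cubes. Only pairs $(i,\nu)$ that meet will be considered.

Choose smooth functions $\varphi$ and $\psi$ with compact support in $(0,1)$ and with absolute value at most 1. Let $\varphi=1$ on $[1/4,3/4]$, and let $\psi$ be nonzero and odd about $1/2$. Let $\varphi_\nu$ be the $J$-fold product of $\varphi$ rescaled to cube $\nu$, and let $\psi_i(x_1)$ be $\psi$ rescaled to row $i$. Given signs $\tau_\nu$ and $\xi_{i\nu}$, set

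$$f=\varepsilon\sum_\nu\tau_\nu\varphi_\nu,\qquad g=1+\eta\sum_{i,\nu}\xi_{i\nu}\psi_i\varphi_\nu ,$$

and let $Y$ be a sign with conditional mean $f(X)$. Conditions 1–3 hold if $\varepsilon\le c_0m^{-p}$ and $\eta\le c_0M^{-s}$ for a small constant $c_0$. Assume this.

**LEMMA 2.** *There is a constant $c_1>0$ with the following properties.*

(i) *If $n^2\eta^4\le c_1MD$, $n\varepsilon^2\eta^2\le c_1M$ and $n\varepsilon^2\le c_1D\eta^2$, then $\mathcal R_n\gtrsim\varepsilon^2\eta^2$.*

(ii) *Set $\theta=\eta^2/k$. If $n\le D$, $n\varepsilon^2\theta\le c_1M$ and $\varepsilon^2\le c_1\theta$, then $\mathcal R_n\gtrsim\varepsilon^2\theta$.*

**PROOF.** Both priors below involve independent fair signs $\sigma_i$ and are symmetric in the pairs $(i,\nu)$. Set $w=E\sigma_i\xi_{i\nu}\tau_\nu$. Observe that

$$\operatorname{Reg}(\hat f)=\|f^*\|_g^2+E\int(\hat f^2-2\hat ff)g .$$

The function $a=\sum\sigma_i\psi_i$ is additive and bounded by 1. Since $\varphi_\nu$ does not depend on $x_1$ within a row,

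$$\|f^*\|_g\ge\langle f,a\rangle_g=\varepsilon\eta\sum_{i,\nu}\sigma_i\xi_{i\nu}\tau_\nu\int\psi_i^2\varphi_\nu^2 .$$

Thus the prior mean of $\|f^*\|_g^2$ is at least a constant times $\varepsilon^2\eta^2w^2$.

Next, $\hat f^2g\ge b\hat f^2$. So the second term in the regret has prior mean at least $-b^{-1}\int\mathcal I(f(x)g(x))\,dx$. The Bayes regret is therefore at least

$$c_2\varepsilon^2\eta^2w^2-2b^{-1}\varepsilon^2\{\mathcal I(\tau_\nu)+\eta^2\mathcal I(\xi_{i\nu}\tau_\nu)\} \tag{2}$$

for a constant $c_2>0$.

When $X_1$ lies in a row, reflect it if necessary into the left half of that row, and let $S=-1$ or $1$ according as it was moved or not. Call the resulting point $U$, with $U=X$ outside the rows. The distribution of $U$ is free of the parameters. Given $U$ and the parameters, $S$ and $Y$ are independent, with means $\eta\xi_{i\nu}\psi_i(U)\varphi_\nu(U)$ and $\varepsilon\tau_\nu\varphi_\nu(U)$.

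By Lemma 1, it suffices to bound $\mathcal I$ in the following experiment. An observation in cube $\nu$ reveals $\tau_\nu$ with probability $\varepsilon^2$; the cube is then *marked*. If the observation is also in row $i$, it independently reveals $\xi_{i\nu}$ with probability $\eta^2$; then $i$ and $\nu$ are joined by an *edge*.

Set $\mu=n/D$, $\alpha=n\eta^2/M$ and $\beta=\mu\eta^2$. A given observation produces a given edge with probability at most $\eta^2/(kD)$. The edges of a self-avoiding path come from distinct observations. A mark on its final cube comes either from the observation that gave its last edge or from a further one. So the expected number of such paths that end at a marked cube is at most

$$\alpha(\alpha\beta)^l(1+\mu)\varepsilon^2\qquad\text{or}\qquad(\alpha\beta)^{l+1}(1+\mu)\varepsilon^2 , \tag{3}$$

according as they start at a given row and have $2l+1$ edges or start at a given cube and have $2l+2$ edges. A given cube is itself marked with probability at most $\mu\varepsilon^2$.

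(i) Let the $\tau_\nu$ be further independent fair signs and set $\xi_{i\nu}=\sigma_i\tau_\nu$. Then $w=1$. If a connected component contains no marked cube, reversing all its signs leaves the data unchanged, so those signs have conditional mean zero. Since $\alpha\beta\le c_1\le1/2$, summing (3) gives

$$\mathcal I(\tau_\nu)+\eta^2\mathcal I(\sigma_i)\le\mu\varepsilon^2+2\alpha\eta^2\varepsilon^2(1+\mu)^2 .$$

By hypothesis, $\mu\varepsilon^2\le c_1\eta^2$, $\alpha\varepsilon^2\le c_1$ and $\alpha\mu^2\varepsilon^2=\alpha\beta\cdot\mu\varepsilon^2/\eta^2\le c_1^2$. The right side is thus at most $9c_1\eta^2$, and (2) gives the result.

(ii) Let the $\xi_{i\nu}$ be independent fair signs, independent of the $\sigma_i$. Set $t=k^{-1/2}$. Given $\sigma$ and $\xi$, let the $\tau_\nu$ be independent with means

$$\tfrac12\sin\Big(t\sum_i\sigma_i\xi_{i\nu}\Big)=\sum_Tw_T\prod_{i\in T}\sigma_i\xi_{i\nu}.$$

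Here $T$ ranges over the sets of odd size of rows meeting $\nu$, and $|w_T|=\frac12\sin^{|T|}t\,\cos^{k-|T|}t$. In particular, $w=w_{\{i\}}\ge t/8$ and $\sum_{T\ni i}w_T^2\le3/k$.

Condition on the edges and marks. Let $T_\nu$ be the set of rows joined to $\nu$, and let $d_i$ be the number of marked cubes joined to $i$. Given $\sigma$ and the revealed $\xi$'s, the revealed $\tau_\nu$ are independent, with means

$$\tfrac12(\cos t)^{k-|T_\nu|}\sin\Big(t\sum_{i\in T_\nu}\sigma_i\xi_{i\nu}\Big).$$

Reversing $\sigma_i$ changes at most $d_i$ of these means, each by at most $t$. The squared Hellinger distance $\sum(\sqrt{P_+}-\sqrt{P_-})^2$ between the two laws is then at most $d_it^2$. This distance bounds $\frac12\sum(P_+-P_-)^2/(P_++P_-)$, which is the value of $\mathcal I(\sigma_i)$ when all other $\sigma$'s are disclosed. Consequently $\mathcal I(\prod_T\sigma_h)\le d_i/k$ whenever $i\in T$.

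Suppose that $\nu$ is unmarked. Its revealed $\xi$'s are then fair signs, independent of $\sigma$ and of the rest of the data. The terms in the expansion of $E(\tau_\nu\mid\text{data})$ are therefore orthogonal, and

$$\mathcal I(\tau_\nu)=\sum_{T\subset T_\nu}w_T^2\,\mathcal I\Big(\prod_T\sigma_h\Big)\le3k^{-2}\sum_{i\in T_\nu}d_i .$$

If $i\in T_\nu$, then $\mathcal I(\xi_{i\nu}\tau_\nu)=\mathcal I(\tau_\nu)$. Otherwise the same expansion, taken over $i\in T\subset T_\nu\cup\{i\}$, gives $\mathcal I(\xi_{i\nu}\tau_\nu)\le3k^{-2}d_i$.

Now average over the edges and marks, using (3) with $l=0$ and $\mu\le1$. This yields

$$\mathcal I(\tau_\nu)+\eta^2\mathcal I(\xi_{i\nu}\tau_\nu)\le2\varepsilon^2+18\alpha\varepsilon^2\eta^2/k^2\le20c_1\theta .$$

Since $\eta^2w^2\ge\theta/64$, the result follows from (2). ∎

**PROOF OF THE LOWER BOUND IN THEOREM 2.** We can assume that $e<e_0$, or equivalently $e<2p(1-e)$. Take $m\sim n^{\gamma_1}$, $M\sim n^{\gamma_2}$, $\varepsilon\sim m^{-p}$ and $\eta\sim M^{-s}$. Make the constant in $\eta$ small, and then the constant in $\varepsilon$ smaller still. The hypotheses of Lemma 2(i) hold provided that

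$$J\gamma_1+(4s+1)\gamma_2\ge2,\qquad 2p\gamma_1+(2s+1)\gamma_2\ge1,\qquad (2p+J)\gamma_1-2s\gamma_2\ge1. \tag{4}$$

The resulting exponent is $2p\gamma_1+2s\gamma_2$.

If $sJ\ge p(4s+1)$, choose $(\gamma_1,\gamma_2)=(4s+1,\,J)/\Delta_1$. Then (4) holds, with equality in the last two places, and the exponent is $e_1$. If $sJ<p(4s+1)$ and $e=e_2$, choose

$$(\gamma_1,\gamma_2)=(8s+1,\ 4p+J)/\Delta_2 . \tag{5}$$

Then (4) holds, with equality in the first and last places, and the exponent is $e_2$. In both cases $\gamma_2\ge1-e>e/(2p)\ge\gamma_1$, so a positive integer $k$ with $mk\sim n^{\gamma_2}$ exists.

Suppose finally that $sJ<p(4s+1)$ and $e=e_3$. Then

$$e=(2p-1)/J+(2s+1)(1-e). \tag{6}$$

Together with $e<2p(1-e)$ and $p>1/2$, this gives $1-e>1/J$. Take $m=\lceil n^{1/J}\rceil$ and $M\sim n^{1-e}$. By (6), $\varepsilon^2\theta\sim n^{-e}$. By (1), $e\le e_2<4p/J$, so $\varepsilon^2/\theta\to0$. Thus Lemma 2(ii) applies when the constant in $\varepsilon$ is small. ∎

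**PROOF OF THE LOWER BOUND IN THEOREM 1.** Only $s<p$ remains. Now let the rows be $M\sim n^{1/(2s+1)}$ equal subintervals of $[3/4,1]$. With independent fair signs $\sigma_i$, set

$$f=c_0(x_1-\tfrac12)(x_2-\tfrac12),\qquad g=1+\eta(x_2-\tfrac12)\sum\sigma_i\psi_i(x_1).$$

Let $Y$ again be a sign, and let $\eta$ be a small multiple of $M^{-s}$. Since $f$ is fixed, reflection and Lemma 1 give $\mathcal I(\sigma_i)\le n\eta^2/M\le1/2$.

From $\Pi(gf^*)=\Pi(gf)$ and $\Pi f=0$ we get $f^*=\Pi((g-1)(f-f^*))$. Hence $\|f^*-\Pi((g-1)f)\|\lesssim\eta^2$. The coefficient of $\Pi((g-1)f)$ on $\psi_i/\|\psi_i\|$ is $\sigma_i$ times a known number of order $\eta M^{-1/2}$. So every estimate of $f^*$ has Bayes risk at least of order $\eta^2$. ∎

## 5. Proofs of the upper bounds.

The numbers $m$, $M$ and $N$ are now powers of 2. Fix an integer $\ell\ge\max(p,s)$.

Let $V_m$ consist of the functions that are polynomials of degree at most $\ell$ in each variable on each of the $m^J$ cubes. Let $\mathscr S_M$ consist of the piecewise polynomials of degree at most $2\ell$ on $M$ equal intervals. Let $\mathscr A_M$ consist of the additive functions with components in $\mathscr S_M$.

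Write $\Pi_W$ for the Lebesgue projection onto a space $W$, and set $Q_m=\Pi_{V_m}$. Then $Q_m$ commutes with $\Pi$, it is bounded in the supremum norm, and $\|f-Q_mf\|\lesssim m^{-p}$. Set

$$A_ju=\int gu\,dx_{-j},\qquad Au=\Pi(gu)=\sum_jA_ju-(J-1)\int gu .$$

Since $\|u^*\|_g^2=\langle Au,u^*\rangle$, we have $\|u^*\|\lesssim\|Au\|$.

**LEMMA 3.** *Let $m\le M$ and $v\in V_m$.*

(i) $\operatorname{dist}(A_jv,\mathscr S_M)+\operatorname{dist}(v^*,\mathscr A_M)\lesssim M^{-s}\|v\|$.

(ii) *The restriction of $A_j$ to $V_m$ has squared Hilbert–Schmidt norm $\lesssim m$. For $\theta>0$, the number of its squared singular values that are at least $\theta$ is $\lesssim m+(m/\theta)^{1/(2s+1)}$.*

**PROOF.** On each of the $M$ intervals, replace $g$ by its Taylor polynomial in $x_j$. The error is $O(M^{-s})$, and the modified $A_jv$ lies in $\mathscr S_M$. This proves the first half of (i).

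Write $v^*=\sum v_j(x_j)$ with $\|v_j\|\lesssim\|v\|$, and let $g_j$ be the $j$th marginal density. The normal equations are

$$v_j(x_j)=\int\Big(v-\sum_{l\ne j}v_l\Big)\frac g{g_j}\,dx_{-j}. \tag{7}$$

Treating $g/g_j$ as $g$ was treated proves the second half.

For $v\in V_m$ and every $x_j$,

$$\int v^2\,dx_{-j}\lesssim m\|v\|^2. \tag{8}$$

So the map $v\mapsto\int hv\,dx_{-j}$ on $V_m$ has squared Hilbert–Schmidt norm $\lesssim m\|h\|_\infty^2$. Taking $h=g$ gives the first part of (ii). Taking $h$ to be the Taylor remainder bounds the number in question by a constant times $M+mM^{-2s}/\theta$. Now minimize over $M\ge m$. ∎

The sample will be divided into batches of size $n'$. *Each empirical average uses a new batch.*

Let $W$ have a finite orthonormal basis $(w_l)$. Set $k_W(x)=\sum w_l(x)w_l\in W$ and $\chi_W(x)=\|k_W(x)\|^2$. Then $\int\chi_W=\dim W$, $\chi_{V_m}\lesssim m^J$ and $\chi_{\mathscr A_M}\lesssim M$.

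Let $\hat E_W[Z]$ be the batch average of $Zk_W(X)$. Its mean is $\Pi_W(gE(Z\mid X=\cdot))$. For every linear map $T$ on $W$,

$$E\|T(\hat E_W[Z]-E\hat E_W[Z])\|^2\le\frac B{n'}\int E(Z^2\mid X=x)\,\|Tk_W(x)\|^2\,dx, \tag{9}$$

and $\int\|Tk_W(x)\|^2dx=\|T\|_{\rm HS}^2$.

Define operators on $W$ by $G_Ww=\Pi_W(gw)$ and $\hat G_Ww=\hat E_W[w(X)]$. The spectrum of $G_W$ lies in $[b,B]$, and the $L^2(g)$ projection of $u$ onto $W$ is $G_W^{-1}\Pi_W(gu)$. Interpret $\hat G_W^{-1}$ as zero if $\hat G_W$ has an eigenvalue below $b/2$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $Z$ be a random matrix whose dimensions are bounded by a power of $n$. Suppose that $\|Z\|\le z_0$ and that $EZZ^T$ and $EZ^TZ$ have norm at most $z_1^2$. Then, for any fixed $K$, with probability at least $1-n^{-K}$,

$$\|\text{batch average of }Z-EZ\|\lesssim z_1\sqrt{\log n/n'}+z_0\log n/n'. \tag{10}$$

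In particular, with the same probability,

$$\|\hat G_W-G_W\|^2\lesssim\|\chi_W\|_\infty\log n/n' \tag{11}$$

whenever the right side is bounded.

**PROOF OF THE UPPER BOUND IN THEOREM 1.** Take $n'\sim n$ and $N\le n^{1-c}$, where $c>0$. Let $\tilde f$ be the least squares estimate in $\mathscr A_N$, with the convention above. Let $f_N$ be the $L^2(g)$ projection of $f$ onto $\mathscr A_N$.

Except on an event of probability $O(1/n)$, where $\tilde f=0$, we have $\tilde f-f_N=\hat G^{-1}\hat E_{\mathscr A_N}[Y-f_N(X)]$. Here $\hat G$ and the average come from the same batch, and the average has mean zero. By (9), $E\|\tilde f-f_N\|^2\lesssim N/n$.

Set $\rho=\|f-f^*\|_g$ and $u=f-\Pi f$. Then $\|u\|\lesssim\rho$, and both $u$ and $\Pi f$ have smoothness $p$. Apply Lemma 3(i) to the middle term of $f^*=\Pi f+(Q_Nu)^*+(u-Q_Nu)^*$. This gives

$$E\|\tilde f-f^*\|_g^2\lesssim N/n+N^{-2p}+N^{-2s}\rho^2. \tag{12}$$

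Now take $N\sim n^{1/(2q+1)}$. ∎

This also proves the upper bound in Theorem 2 when $s\ge p$. From now on set $R=n^{-e}$ and choose $N\sim nR$. Since $e\le e_0$, we have $N^{-2p}\lesssim R$.

**PROOF OF THE UPPER BOUND IN THEOREM 2 WHEN $sJ\ge p(4s+1)$.** Set $\theta=N^{-2s}$, and let $m$ be least such that $\theta m^{-2p}\le R$. Then $m\le N$, and $e\le e_1$ implies that $\theta^2m^J\lesssim N$.

The space $W=V_m+\mathscr A_N$ is the orthogonal sum of $V_m$ and a subspace of $\mathscr A_N$. So $\chi_W\lesssim m^J+N$. For a constant $\lambda$, set

$$\hat f=\tilde f+\lambda\theta\,\hat E_W[Y-\tilde f(X)],\qquad z=\Pi_W(g(f-\tilde f)).$$

Expanding the square and using (9) and (12), we get

$$\operatorname{Reg}(\hat f)\le O(R+\theta\rho^2)-(2\lambda\theta-B\lambda^2\theta^2)E\|z\|^2+O(\lambda^2R).$$

Projecting $f-\tilde f$ onto $W$ in $L^2(g)$ shows that

$$\rho^2\le\|f-\tilde f\|_g^2\le b^{-1}\|z\|^2+O(m^{-2p}).$$

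For large enough $\lambda$, the terms in $E\|z\|^2$ therefore have a negative sum, and the regret is $O(R)$. ∎

In the rest of the paper, $sJ<p(4s+1)$. We use $O(\log n)$ batches, with $n'\sim n/\log n$.

Two constants $K_1,K_2\ge2$ will be chosen at the end. The notation $\lesssim_*$ allows a factor $(\log n)^K$ with $K$ *independent* of $K_1$ and $K_2$. The symbol $R_*$ denotes $R$ times a power of $\log n$ that may depend on them.

Choose $m_0\sim(n/R)^{1/(4p+J)}$. For $m_0\le m\le N$, set

$$D_m=m^J,\qquad\theta_m=Rm^{2p}.$$

Let $M_m$ be the least $M\ge N$ with $M^{-2s}\le\theta_m$. Call $m$ *active* if $M_m>N$. In that case $\theta_m<N^{-2s}$ and $M_m\sim\theta_m^{-1/(2s)}$.

The next three lemmas are proved in Section 6. The first uses the design points to find the additive functions that are correlated with $V_m$.

**LEMMA 4.** (i) *We have $m_0\le N$ and $\theta_{m_0}^2D_{m_0}\sim N$. Both $\theta_{m_0}$ and $D_{m_0}/n$ are at most $n^{-c}$ for some $c>0$. If $m$ is active, then $M_mD_m\lesssim n^2\theta_m^2$.*

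(ii) *Spaces $F_m\subset\mathscr A_{M_m}$ can be computed from the data so that, with probability $1-O(1/n)$, for all $m_0\le m\le N$ and $v\in V_m$,*

$$\operatorname{dist}(Av,F_m)^2\lesssim_*\theta_m\|v\|^2,\qquad\dim F_m\lesssim N\max(1,n/D_m)^2 .$$

Let $m_1$ be the largest $m\le N$ with $D_m\le n(\log n)^{-K_2}$. Then $m_1\ge m_0$. Write $V$, $Q$ and $G$ for $V_{m_1}$, $Q_{m_1}$ and $G_V$. Let $P$ be the $L^2(g)$ projection onto $V$.

**LEMMA 5.** *There is an operator $\hat H$ on $V$, computed from $O(\log n)$ batches, whose mean $H$ is symmetric and satisfies $\|H-G^{-1}\|\le n^{-p-1}$, and for which $E\|\hat Hv\|^2\lesssim_*\|v\|^2$. If $a\in\mathscr A$ and $\|a\|\lesssim m_1^{-p}$, then $\hat\beta=\hat H\hat E_V[Y-a(X)]$ and its mean $\beta$ satisfy*

$$\|\beta-P(f-a)\|\lesssim n^{-p-1},\qquad\|\beta\|_\infty\lesssim1,\qquad\operatorname{Var}\langle v,\hat\beta\rangle\lesssim_*\|v\|^2/n\quad(v\in V).$$

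Let $\tilde g$ be the histogram on the cubes of side $1/m_0$, truncated to $[b,B]$. By Lemma 4(i) and Bernstein's inequality, $\|\tilde g-g\|_\infty\le\delta$ with probability $1-O(1/n)$, where $\delta$ is a negative power of $n$.

Let $\tilde P$ be the projection onto $\mathscr A$ with weight $\tilde g$, and set $\Xi=I-\tilde P$. Equation (7), with $\tilde g$ in place of $g$, shows that $\tilde P$ is bounded in the supremum norm and maps $V_m$ into itself for $m\ge m_0$. Since $\Pi(\tilde g\,\Xi u)=0$,

$$\|A\Xi u\|\lesssim\delta\|u\|,\qquad\|u^*-\tilde Pu\|=\|(\Xi u)^*\|\lesssim\delta\|u\|. \tag{13}$$

We condition throughout on the batches that give $\tilde g$, the spaces $F_m$ and one operator $\hat G_W$ used in Lemma 6. We assume that the bounds stated for them hold. The final estimate is truncated to $[-L,L]$. This can only lower its error, and it makes the exceptional event contribute $O(1/n)$ to the regret.

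The next lemma removes the part of $f^*$ that comes from the detail of $f$ lying outside $V$.

**LEMMA 6.** *There is an additive estimate $\hat a$ with $\|\hat a\|\lesssim m_1^{-p}$ and $E\|((I-P)(f-\hat a))^*\|^2\le R_*$.*

**PROOF OF THE UPPER BOUND IN THEOREM 2 WHEN $sJ<p(4s+1)$.** Condition also on $\hat a$, and let $\hat\beta$ and $\beta$ be as in Lemma 5 with $a=\hat a$. Set $\omega=(f-\hat a-\beta)^*$ and $r=\Xi\beta$. Then

$$f^*=\hat a+\tilde P\beta+\omega+r^*. \tag{14}$$

The first three terms will be estimable or negligible. We shall compensate for $r^*$ without estimating it.

Let $m$ range over $m_0\le m\le m_1$. Define maps from $V$ into $V_m$ by $\Xi_{m_0}=\Xi Q_{m_0}$ and $\Xi_m=\Xi(Q_m-Q_{m/2})$ for $m>m_0$. They annihilate additive functions. So $r_m=\Xi_m\beta$ equals $\Xi_mr$, and $r=\sum r_m$. Also $\|r_m\|_\infty\lesssim1$. Since $\|\beta-f\|\lesssim m_1^{-p}$,

$$\theta_m\|r_m\|^2\lesssim R\qquad\text{for } m>m_0. \tag{15}$$

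Set $T_m=\Pi_{F_m}A\Xi_m$. By (13) and Lemma 3, $\|T_m\|\lesssim\delta$ and $\|T_m\|_{\rm HS}^2\lesssim m\le N$. Put

$$\mathcal Q=\theta_{m_0}\|r_{m_0}\|^2+\sum_m\|T_mr\|^2 .$$

Lemma 4(ii) and (15) give

$$\|r^*\|^2\lesssim\|Ar\|^2\lesssim_*\mathcal Q+R. \tag{16}$$

Set $\lambda=(\log n)^{K_1}$ and define, in turn,

$$\hat r_m=\Xi_m\hat\beta,\qquad\hat y_m=\hat E_{F_m}[\hat r_m(X)],\qquad\hat x_m=\hat E_{V_m}[\hat y_m(X)],$$

$$\hat v=\lambda\Big(\theta_{m_0}\Xi_{m_0}^T\hat r_{m_0}+\sum_m\Xi_m^T\hat x_m\Big).$$

Transposes are Lebesgue adjoints. With an independent copy $\hat H'$ of $\hat H$, the estimate before truncation is

$$\hat f=\hat a+\tilde P\hat\beta+\hat H'\hat v .$$

Given $\hat\beta$, the mean of $\hat y_m$ is $T_m\hat\beta$. Given $\hat y_m$, the mean of $\Xi_m^T\hat x_m$ is $T_m^T\hat y_m$. Hence

$$\langle r,E\hat v\rangle=\lambda\mathcal Q. \tag{17}$$

We claim that

$$E\|\hat v\|^2\lesssim_*\lambda^2\{(\log n)^{-K_2}\mathcal Q+R\}. \tag{18}$$

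By Lemmas 4(i) and 5,

$$\theta_{m_0}^2E\|\hat r_{m_0}\|^2\lesssim_*\theta_{m_0}\mathcal Q+\theta_{m_0}^2D_{m_0}/n\lesssim\theta_{m_0}\mathcal Q+R .$$

By (9),

$$E\|\Xi_m^T\hat x_m\|^2\lesssim_*E\|T_m^T\hat y_m\|^2+(D_m/n)E\|\hat y_m\|^2. \tag{19}$$

Write $\hat y_m=T_mr+T_m(\hat\beta-\beta)+\zeta_m$, and consider the three terms separately. The first contributes $\lesssim(\delta^2+D_m/n)\mathcal Q$ to the right side of (19). The second has mean square $\lesssim_*\|T_m\|_{\rm HS}^2/n\lesssim R$.

For the third, Lemma 5 gives $E\hat r_m(x)^2\lesssim_*r_m(x)^2+D_m/n\lesssim1$ for all $x$. So (9) yields $E\|T_m^T\zeta_m\|^2\lesssim_*R$ and

$$\frac{D_m}nE\|\zeta_m\|^2\lesssim_*\frac{M_mD_m}{n^2}\|r_m\|^2+\frac{D_m^2\dim F_m}{n^3}.$$

The last term is $O(R)$ by Lemma 4(ii). The preceding term is $O(R)$ if $m$ is not active. If $m$ is active, it is $\lesssim\theta_m^2\|r_m\|^2$ by Lemma 4(i). This is $O(R)$ for $m>m_0$ by (15), and at most $\theta_{m_0}\mathcal Q$ for $m=m_0$. There are $O(\log n)$ values of $m$, so (18) follows.

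Since $f-f^*$ is orthogonal to $\mathscr A$ in $L^2(g)$,

$$\|\hat f-f\|_g^2-\|f^*-f\|_g^2=\|\hat f-f^*\|_g^2-2\langle f-f^*,\hat H'\hat v\rangle_g .$$

The range of $\tilde P$ on $V$ has dimension $O(N)$. So (14) and Lemma 5 give

$$E\|\hat f-f^*\|_g^2\lesssim_*R+\|\omega\|^2+\|r^*\|^2+E\|\hat v\|^2 .$$

By (14) again, $P(f-f^*)=r-P(\omega+r^*)+O(1/n)$ in norm. Therefore (17) gives

$$E\langle f-f^*,\hat H'\hat v\rangle_g=\langle HGP(f-f^*),E\hat v\rangle\ge\lambda\mathcal Q-O\big(\|\omega\|^2+\|r^*\|^2+n^{-2}+\|E\hat v\|^2\big).$$

In view of (16) and (18), the conditional regret is at most

$$(\log n)^{K_0}\big\{\mathcal Q+\lambda^2(\log n)^{-K_2}\mathcal Q+\lambda^2R+\|\omega\|^2\big\}-2\lambda\mathcal Q ,$$

where $K_0\ge1$ does not depend on $K_1$ or $K_2$. Take $K_1=K_0+1$ and $K_2=2K_1$. The coefficient of $\mathcal Q$ is then negative. Finally, $E\|\omega\|^2\le R_*$ by Lemmas 5 and 6. Thus the regret is at most $R_*$. ∎

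## 6. Proofs of Lemmas 4, 5 and 6.

**PROOF OF LEMMA 4.** (i) Write $m_0\sim n^{\gamma_1}$ and $\theta_{m_0}^{-1/(2s)}\sim n^{\gamma_2}$. Then

$$\gamma_1=\frac{1+e}{4p+J},\qquad\gamma_2=\frac{e-2p\gamma_1}{2s}.$$

The relation $\theta_{m_0}^2D_{m_0}\sim N$ holds by the choice of $m_0$. By Corollary 1 and (1), $2p/(2p+J)<e<4p/J$. Thus $\gamma_2>0$ and $J\gamma_1<1$. Since $N^{2p}R\gtrsim1$ and $m_0^{2p}R\to0$, also $m_0\le N$.

The quantities $\gamma_1$, $\gamma_2$ and $\gamma_2/\gamma_1$ increase with $e$, and at $e=e_2$ they are given by (5). Hence $J\gamma_1+(4s+1)\gamma_2\le2$. This is the bound on $M_mD_m$ at $m=m_0$. It persists for larger active $m$, since $M_mD_m/\theta_m^2$ varies as $m^{J-4p-p/s}$, a negative power of $m$.

(ii) If $m$ is not active, take $F_m=\mathscr A_N$ and apply Lemma 3(i). If any $m$ is active, then so is $m_0$, and (i) gives

$$M_{m_0}D_{m_0}^2\lesssim Nn^2. \tag{20}$$

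If $p\ge2sJ$, then $M_mD_m^2$ varies as a nonpositive power of $m$ over the active range. So $F_m=\mathscr A_{M_m}$ has the required properties.

Suppose now that $p<2sJ$ and that $m$ is active. Then $\gamma_2\le J\gamma_1$, by (5) and the monotonicity just noted. Dropping the subscript $m$, we have

$$m\le M\lesssim D,\qquad M/n\lesssim\sqrt{MD}/n\lesssim\theta\le1 .$$

Fix $j$ and one of the $m$ intervals on the $j$th axis. Let $\phi(x)$ be the vector formed by an orthonormal basis for the functions in $V_m$ that vanish unless $x_j$ is in this interval. Let $\psi(x_j)$ be the corresponding vector for $\mathscr S_M$; it has $O(M/m)$ entries. Then $|\phi|^2\lesssim D$ and $|\psi|^2\lesssim M$.

Set $\mathsf A=E\psi\phi^T$, and let $\mathsf A+Z_1$ and $\mathsf A+Z_2$ be averages of $\psi\phi^T$ over two batches. Each bound below fails with probability at most an arbitrary fixed power of $1/n$. So they hold simultaneously for all $m$, $j$ and intervals.

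Let $W$ be a fixed matrix of rank $O(M/m)$. Then $\|E|\psi|^2W^T\phi\phi^TW\|\lesssim M\|W\|^2$. By (8), also

$$\|E|W^T\phi|^2\psi\psi^T\|\lesssim m\|W\|_{\rm HS}^2\lesssim M\|W\|^2 .$$

Hence (10) gives, for $i=1,2$,

$$\|Z_iW\|\lesssim_*\|W\|\sqrt{M/n}+\sqrt M\sup_x|W^T\phi(x)|/n. \tag{21}$$

If $W$ is the projection onto the range of $\mathsf A^T$, the right side is $\lesssim\sqrt\theta$.

Next, (10) gives $\|Z_2\|\lesssim_*\sqrt{D/n}$. The product $\phi(X)^T\phi(x)$ is $O(D)$, and it vanishes unless $X$ is in the cube containing $x$. Every cube receives $O(n'/D+\log n)$ points of a batch. Consequently $\sup_x|Z_2\phi(x)|\lesssim_*\sqrt M(1+D/n)$. Condition on the second batch and apply (21) with $W=Z_2^T$ to obtain

$$\|Z_1Z_2^T\|\lesssim_*\sqrt{MD}/n+M/n+MD/n^2\lesssim\theta .$$

Let $\hat S$ be the symmetric part of $(\mathsf A+Z_1)(\mathsf A+Z_2)^T$. The preceding bounds show that, for $\theta'=\theta(\log n)^K$ with a suitable constant $K$ and for all vectors $a$,

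$$\big|a^T\hat Sa-|\mathsf A^Ta|^2\big|\le\tfrac12|\mathsf A^Ta|^2+\theta'|a|^2 .$$

Retain the eigenvectors of $\hat S$ whose eigenvalues exceed $3\theta'$. On their span, $|\mathsf A^Ta|^2\ge\theta|a|^2$. On its orthogonal complement, $|\mathsf A^Ta|^2\le8\theta'|a|^2$.

Let $F_m$ be spanned by the constants and the retained functions $a^T\psi(x_j)$, for all $j$ and all intervals. For each $j$, the operator $\Pi_{\mathscr S_M}A_j$ on $V_m$ is the direct sum of the matrices $\mathsf A$. So Lemma 3 gives the bound on $\operatorname{dist}(Av,F_m)$, and also

$$\dim F_m\lesssim m+\kappa_m,\qquad\text{where }\kappa_m=(m/\theta_m)^{1/(2s+1)} .$$

It remains to show that $\kappa_m\lesssim N\max(1,n/D_m)^2$. At $m=m_0$ we have $\kappa_m\le M_m$, so this follows from (20). At $m=n^{1/J}$ it is equivalent to $e\le e_3$. Between these values both sides are constant multiples of powers of $m$, so it holds there too. Beyond $n^{1/J}$, $\kappa_m$ decreases because $p>1/2$. ∎

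**PROOF OF LEMMA 5.** Set $\Gamma=I-G/B$. Let $\Gamma_1,\Gamma_2,\dots$ be independent copies of $I-\hat G_V/B$, and define

$$\hat H=B^{-1}\sum_{k=0}^{k_0}\Gamma_1\cdots\Gamma_k .$$

Then $H=G^{-1}(I-\Gamma^{k_0+1})$ and $\|\Gamma\|\le1-b/B$. So a suitable $k_0\sim\log n$ gives the bound on $H-G^{-1}$. By (9),

$$E\|\Gamma_kv\|^2\le\{(1-b/B)^2+O(D_{m_1}/n')\}\|v\|^2\le\|v\|^2 .$$

It follows that $E\|\hat Hv\|^2$ and $E\|\hat H^Tv\|^2$ are $\lesssim_*\|v\|^2$.

Since $a$ is additive, the average of $a^2$ over any cube of side $1/m_1$ is $\lesssim m_1\|a\|^2\lesssim1$. Here $p>1/2$ is used. Thus $z=Q(g(f-a))$ is uniformly bounded, and $E[v(X)^2(Y-a(X))^2]\lesssim\|v\|^2$ for $v\in V$.

The operator $G$ acts on each cube separately. So $\beta=Hz$ and all the $\Gamma^kz$ are uniformly bounded as well. Also $G^{-1}z=P(f-a)$, which gives the bound on the bias.

Given $\hat H$, the variance of $\langle v,\hat\beta\rangle$ is $\lesssim\|\hat H^Tv\|^2/n'$. To bound the variance of $\langle v,\hat Hz\rangle$, write

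$$\Gamma_1\cdots\Gamma_k-\Gamma^k=\sum_{l=1}^k\Gamma_1\cdots\Gamma_{l-1}(\Gamma_l-\Gamma)\Gamma^{k-l}.$$

Set $v'=\Gamma_{l-1}\cdots\Gamma_1v$. Since $\Gamma^{k-l}z$ is bounded,

$$E\langle v',(\Gamma_l-\Gamma)\Gamma^{k-l}z\rangle^2\lesssim E\|v'\|^2/n'\le\|v\|^2/n'.$$

Summing the $O(\log^2n)$ terms in $L^2$ completes the proof. ∎

**PROOF OF LEMMA 6.** If $m_1=N$, take $\hat a=0$. Otherwise $D_{m_1}\sim n(\log n)^{-K_2}$. Set

$$M=M_{m_1},\qquad W=\mathscr A_M,\qquad F=\sum_{m_1\le m\le N}F_m\subset W .$$

By Lemma 4, $\dim F/n\le R_*$. By the same lemma, whether or not $m_1$ is active, $M/n$ is bounded by a negative power of $n$ and $(M/n)m_1^{-2p}\le R_*$. The operator $\hat G_W$ is computed once and is assumed to satisfy (11).

For $a\in\mathscr A$, set

$$h_a=f-P(f-a),\qquad\Phi(a)=(I-Q)h_a^* .$$

Then $\|\Phi(0)\|\lesssim m_1^{-p}$. Also $\Phi(a)-\Phi(a')=(I-Q)(P(a-a'))^*$. Since $\tilde P$ maps $V$ into $V$, (13) shows that $\Phi$ has Lipschitz constant $O(\delta)$. For a suitable constant $c_3$, it is therefore a contraction of the closed convex set

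$$\mathscr B=\{a\in\mathscr A:\ Qa=0,\ \|a\|\le c_3m_1^{-p}\}$$

into itself.

We next estimate $\Phi(a)$ for a given $a\in\mathscr B$. Write

$$h_a=\{Qf-P(f-a)\}+\sum_{m_1<m\le N}(Q_m-Q_{m/2})f+(f-Q_Nf).$$

The term belonging to $V_m$ has norm $O(m^{-p})$, for $m_1\le m\le N$, and the last term has norm $O(\sqrt R)$. So Lemmas 3(i) and 4(ii) give

$$\operatorname{dist}(h_a^*,W)^2\lesssim R,\qquad\operatorname{dist}(Ah_a,F)^2\le R_* .$$

By the first of these bounds, $G_W^{-1}\Pi_WAh_a$ is within $O(\sqrt R)$ of $h_a^*$.

Let $\hat\beta$ be as in Lemma 5, and set $\hat y=\hat E_F[Y-\hat\beta(X)]$. Given $\hat\beta$, its mean is $\Pi_FA(f-\hat\beta)$. Since $E\hat\beta(x)^2\lesssim_*1$ for all $x$, Lemma 5 and (9) give

$$E\|\hat y-\Pi_FAh_a\|^2\lesssim_*(1+\dim F)/n .$$

Hence $E\|\hat y-\Pi_WAh_a\|^2\le R_*$. Now (11) and $\|Ah_a\|\lesssim m_1^{-p}$ imply that

$$E\|\hat G_W^{-1}\hat y-h_a^*\|^2\le R_* .$$

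Let $\hat\Phi(a)$ be the point of $\mathscr B$ nearest to $(I-Q)\hat G_W^{-1}\hat y$. Then $E\|\hat\Phi(a)-\Phi(a)\|^2\le R_*$, uniformly over $a\in\mathscr B$.

Iterate $\hat\Phi$ from zero, with new batches at each step. Since $\delta$ is a negative power of $n$, a bounded number of steps gives an $\hat a\in\mathscr B$ whose mean squared distance from the fixed point of $\Phi$ is at most $R_*$. Thus $E\|\Phi(\hat a)-\hat a\|^2\le R_*$.

Finally, set $\omega_0=((I-P)(f-\hat a))^*=h_{\hat a}^*-\hat a$. This function is orthogonal in $L^2(g)$ to $V\cap\mathscr A$, which contains $Q\omega_0$. Therefore

$$\|\omega_0\|_g\le\|(I-Q)\omega_0\|_g=\|\Phi(\hat a)-\hat a\|_g ,$$

and the lemma follows. ∎

## REFERENCES

ABBE, E. and BOIX-ADSERÀ, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* **30** 1066–1090. (Numbering as in arXiv:1806.03227.)

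ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

CAI, C., LI, G., CHI, Y., POOR, H. V. and CHEN, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.* **49** 944–967.

FERRERE, B., GAMBOA, F. and LOUBES, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

FLORESCU, L. and PERKINS, W. (2016). Spectral thresholds in the bipartite stochastic block model. *Proc. 29th Conference on Learning Theory* 943–959.

HUANG, J. Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. *Ann. Statist.* **26** 242–272.

JUDITSKY, A., RIGOLLET, P. and TSYBAKOV, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36** 2183–2206.

KONG, W. and VALIANT, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

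MAMMEN, E., LINTON, O. and NIELSEN, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

POLYANSKIY, Y. and WU, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* **2** 1–24.

RAKHLIN, A., SRIDHARAN, K. and TSYBAKOV, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* **23** 789–824.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

STONE, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

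STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* **22** 118–171.

STUDER, M., SEIFERT, B. and GASSER, T. (2005). Nonparametric regression penalizing deviations from additivity. *Ann. Statist.* **33** 1295–1329.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WAHL, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
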